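# Discovering Causal Relations Among Discrete Latent Variables Without Identifying the Model: Sharp Bounds on the Number of Separating Indicators

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Spirtes (1996) searches for causal relations among latent variables by running the PC or FCI algorithm on them. To decide whether latents $A$ and $B$ are independent given a set $\mathbf Q$ of latents, he fits to their indicators a model that imposes this independence. For discrete variables, his Theorem 4 shows that the decision is correct provided that the model without the independence is identified.

That proviso is expensive. Call an indicator *separating* if it has a different distribution in each category of its latent. To guarantee identification of a latent with $k$ categories, $2k-1$ separating indicators are necessary and sufficient (Teicher, 1961; Blischke, 1964; Kruskal, 1977; Tahmasebi et al., 2018).

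In this paper I determine how far that number can be reduced when only the causal structure is wanted. As in Spirtes's discrete case, the indicators are assumed to be almost pure and the numbers of latent categories known.

1. Under faithfulness, $2k-2$ separating indicators per latent make his procedure correct. With $2k-3$, no procedure is always correct.
2. Suppose each d-connection produces dependence at every value of the conditioning set, as it does for almost all parameter values. Then $\lfloor 3k/2\rfloor-1$ separating indicators suffice, however large the conditioning sets are. With one fewer, two such models can have the same observed distribution and orient an edge in opposite directions.
3. The same numbers govern sample size. For two observed binary variables and one conditioning latent with weak monotone indicators, they are the exact exponents of the minimax sample size. The exponents do not decrease when more indicators are added.

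Section 2 gives the definitions. Section 3 states the positive results and compares them with earlier work. Section 4 constructs the matching examples, and section 5 treats sample size. The proofs are in the Appendix.

## 2. Discrete DAG Models with Separating Indicators

All variables have finitely many values. The set $\mathbf L$ contains the latents of interest, $\mathbf M$ their indicators, and $\mathbf O$ any further unmeasured variables. The distribution of $\mathbf L\cup\mathbf O$ satisfies the Markov property for a **structural DAG** $G$. Each $L$ in $\mathbf L$ has a known number $k_L\ge2$ of categories, each of positive probability.

Each measured variable is an indicator of one latent. The indicators are assumed throughout to be **almost pure**: given its own latent, each is independent of all the other variables in $\mathbf M\cup\mathbf L$.

An indicator of $L$ is **separating** if its $k_L$ conditional distributions given $L$ are pairwise distinct. An example is a binary item whose probability of a positive response increases strictly with $L$. Let $n_L$ be the number of separating indicators of $L$.

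Let $A$ and $B$ be distinct latents and let $\mathbf Q\subseteq\mathbf L\setminus\{A,B\}$. A **context** is a value $z$ of $\mathbf Q$. Say that $A$ and $B$ are **dependent in context** $z$ if the table $P(A,B,\mathbf Q=z)$ has rank at least two, and **independent in context** $z$ otherwise.

The model is **faithful** if, whenever $A$ and $B$ are d-connected given $\mathbf Q$ in $G$, they are dependent in some context. It is **pointwise faithful** if they are then dependent in every context.

In a normal linear model the corresponding notions coincide, because a conditional correlation does not depend on the context. In a discrete model, pointwise faithfulness holds for almost every parameterization of $G$. Indeed, faithful parameterizations exist (Meek, 1995), so for each d-connection the table of some context has a $2\times2$ minor that is a non-zero polynomial in the parameters. Relabelling the categories shows that the same is true of every context.

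## 3. Testing for Conditional Independence Without Identification

### 3.1 The Test

The model $Test(A,B,\mathbf Q)$ of Spirtes (1996) contains $A$, $B$, $\mathbf Q$ and their indicators. Its latents have the specified numbers of categories, and each indicator has its own latent as its only parent. The distribution of the latents is arbitrary, except that $A$ and $B$ are independent given $\mathbf Q$.

Say that the model **fits** if some parameterization reproduces the true joint distribution of these indicators. The fitted parameterization is not required to have separating indicators or positive probabilities.

The set of indicator distributions that the model can produce is compact. So from a sample of size $N$ one may accept it when the empirical distribution is within $N^{-1/4}$ of that set. With probability one, this rule eventually accepts exactly when the model fits.

### 3.2 Correctness of the Test

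If $A$ and $B$ are independent given $\mathbf Q$, the true parameters show that the model fits. The following theorem says how much can be concluded in the other direction.

**Theorem 1:** Suppose that $n_A\ge k_A-1$, that $n_B\ge k_B-1$, and that $n_L\ge\lfloor 3k_L/2\rfloor-1$ for each $L$ in $\mathbf Q$. If $Test(A,B,\mathbf Q)$ fits, then each $L$ in $\mathbf Q$ has a set $S_L$ of categories with
$$|S_L|\ge\min(k_L,\;n_L+2-k_L)$$
such that $A$ and $B$ are independent in every context in $\prod_{L\in\mathbf Q}S_L$.

**Theorem 2:** Suppose that either

(a) the model is faithful and $n_L\ge 2k_L-2$ for every $L$ in $\mathbf L$, or

(b) the model is pointwise faithful and $n_L\ge\lfloor 3k_L/2\rfloor-1$ for every $L$ in $\mathbf L$.

Then $Test(A,B,\mathbf Q)$ fits if and only if $A$ and $B$ are d-separated given $\mathbf Q$ in $G$.

Given correct d-separation decisions, the FCI algorithm is correct, and so is the PC algorithm when $\mathbf L$ is causally sufficient (Spirtes, Glymour and Scheines, 1993). Hence under (a) or (b) the search is correct in the large sample limit.

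| Number of categories $k$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| Identifying the parameters | 3 | 5 | 7 | 9 | 11 | 19 |
| Structure, under faithfulness | 2 | 4 | 6 | 8 | 10 | 18 |
| Structure, under pointwise faithfulness | 2 | 3 | 5 | 6 | 8 | 14 |

Table 1: Separating Indicators Needed per Latent

### 3.3 Outline of the Proof

The number $3k/2$ is easiest to see when $A$ and $B$ are binary and observed, and there is one conditioning latent with $n\le 2k-2$ separating indicators. Arrange the observed probabilities in a matrix. Let $A$ and half of the indicators index the rows, and $B$ and the other half index the columns.

If the test model fits, this matrix has rank at most $k$. If $A$ and $B$ are dependent in every context, Sylvester's inequality gives rank at least $2(n+2)-2k$. This exceeds $k$ when $n\ge\lfloor3k/2\rfloor-1$.

With $q$ conditioning latents, the same count requires about $2k(3/4)^{1/q}$ indicators for each, so the saving disappears as $q$ grows. The proof of Theorem 1 instead examines the linear relations between the true and the fitted categories of a single latent. Apart from certain local terms, these relations turn out to be given by polynomials in one variable (Lemmas 2 and 3). Polynomial interpolation then carries quadratic equations from the fitted categories to most of the true ones (Lemma 4). This last property is preserved by tensor products, so the size of $\mathbf Q$ does not matter.

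### 3.4 Relation to Earlier Work

Previous guarantees for all separating indicators, such as those of Tahmasebi et al. (2018) and Gordon et al. (2024), identify the parameters and use $2k-1$ indicators. Binary latents are better understood. Gu (2022) shows that two indicators identify a binary latent that is dependent on the other latents, and Lee and Gu (2025) show that three are needed to identify the whole model in general. The main interest of Theorems 1 and 2 is therefore for $k\ge3$.

Fewer indicators suffice under stronger assumptions about the measurements. Allman, Matias and Rhodes (2009) need only logarithmically many, outside an exceptional set of parameters. Mazaheri et al. (2026) use rank tests, related to the one in section 3.3, to learn a graph under latent class confounding, again for generic parameters. Chen et al. (2024) use tensor ranks and three full-rank indicators, each with more categories than its latent. Section 4 shows that separation and pointwise faithfulness together do not exclude the exceptional cases.

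The idea of testing a causal null hypothesis without identifying the measurement mechanism appears in Miao, Geng and Tchetgen Tchetgen (2018), under full-rank conditions.

## 4. Lower Bounds

### 4.1 The Bounds

For $1\le h\le k$, define
$$\nu(k,h)=2k-1-\min(h,\lceil k/2\rceil).$$
Thus $\nu(k,1)=2k-2$ and $\nu(k,k)=\lfloor3k/2\rfloor-1$.

**Theorem 3:** Let $Q$ have $k\ge2$ categories and exactly $n$ indicators, all binary and separating. Let the other latents be binary, with any almost pure indicators.

(a) If $n<\nu(k,h)$, there is a model in which $A$ and $B$ are dependent in at least $h$ contexts, although $Test(A,B,\{Q\})$ fits.

(b) If $n\le2k-3$, there are two faithful models with the same observed distribution, such that $A$ and $B$ are adjacent in only one of them.

(c) If $n\le\lfloor3k/2\rfloor-2$, there are two pointwise faithful models with the same observed distribution and the same number of edges, such that the pattern of one contains $A\to B$ and the pattern of the other contains $B\to A$.

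By Theorems 1 and 3(a), $\nu(k,h)$ is exactly the number of separating indicators of $Q$ needed to guarantee that dependence in $h$ contexts is detected. The dependence that can be hidden therefore grows gradually and then jumps. For example, take $k=10$. With 18, 17, 16, 15 and 14 indicators, dependence can be hidden in at most 0, 1, 2, 3 and 4 contexts respectively. With 13 it can be hidden in all ten.

### 4.2 The Examples

The categories of $Q$ will be labelled by integers $t$ between $1$ and $2k$. Say that two distributions $P_1,P_2$ of the latents **agree to order** $d$ if
$$\sum_t t^jP_1(v,t)=\sum_t t^jP_2(v,t)$$
for $0\le j\le d$ and every value $v$ of the other latents. As in the classical examples of unidentified binomial mixtures, agreement comes from the finite difference identity
$$\sum_{t=1}^m(-1)^t\binom{m-1}{t-1}p(t)=0\qquad\text{for polynomials } p \text{ of degree at most } m-2.\tag{1}$$

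**Example 1.** Let $1\le h\le\lceil k/2\rceil$, $m=2k-h$ and $b_t=\binom{m-1}{t-1}$. Let $U$ be the uniform $2\times2$ table, and let $W=vv^\top$ with $v=(1/3,2/3)^\top$. Up to a normalizing constant, the tables $P_i(A,B,Q=t)$ are as follows, where $\lambda$ is large enough to make the last column positive.

| | odd $t\le2(k-h)$ | even $t\le2(k-h)$ | $2(k-h)<t\le m$ |
|---|---|---|---|
| $P_1$ | $b_tU$ | not used | $\lambda W$ |
| $P_2$ | not used | $b_tU$ | $\lambda W+(-1)^tb_tU$ |

Each distribution uses $k$ labels. The two rows differ by $(-1)^tb_tU$. So by (1) they have the same normalizing constant and agree to order $2k-2-h$.

**Example 2.** Let $\rho=\lceil k/2\rceil$. Let $p_1$ and $p_2$ be the monic polynomials of degree $k$ whose roots are, respectively, the odd and the even integers in $[1,2k]$. Put $u(X)=(X+\kappa)^\rho$, and divide by $u$ to obtain
$$p_i=r_i-uq_i,\qquad \deg r_i<\rho,\qquad \deg q_i=\lfloor k/2\rfloor .$$
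Let $A,B,C$ take the values $\pm1$, and set
$$P(a,b,c\mid t)=\tfrac18\Big[1+\varepsilon\big(aq_1(t)+bq_2(t)+cu(t)+\eta ab\big)+\varepsilon^2\big(ac\,r_1(t)+bc\,r_2(t)\big)\Big].\tag{2}$$
The positive constants $\kappa,\eta,\varepsilon$ are chosen in the Appendix.

Under $P_1$ the variable $Q$ takes the odd values, and under $P_2$ the even values, in both cases with probabilities $\pi_t=\binom{2k-1}{t-1}/4^{k-1}$. Since (2) has degree at most $\rho$ in $t$, the two distributions agree to order $2k-2-\rho=\lfloor3k/2\rfloor-2$. On the other hand,
$$\operatorname{Cov}(A,C\mid t)=\varepsilon^2p_1(t),\qquad \operatorname{Cov}(B,C\mid t)=\varepsilon^2p_2(t).\tag{3}$$
So $P_1$ is Markov for $A\to B\leftarrow C$ and $P_2$ is Markov for $B\to A\leftarrow C$, with $Q$ a parent of all three variables in both DAGs.

## 5. Sample Size

A questionnaire may have many more than $2k-1$ items for a latent, each only weakly related to it. The parameters are then identified, but the numbers $\nu(k,h)$ still determine how much data is needed.

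Consider the following class of models. The variables $A$ and $B$ are binary and are measured without error. The latent $Q$ has $k$ ordered categories, each of probability at least $\gamma$. It has $n$ binary indicators, and for each of them the probability of a positive response rises by between $\zeta$ and $2\zeta$ from each category to the next. The numbers $k,\gamma,\zeta$ are known, and the response probabilities are not. The hypotheses are:

- $H_0$: $A$ and $B$ are independent given $Q$.
- $H_1$: $|\det P(A,B,Q=z)|\ge\gamma$ for at least $h$ categories $z$.

**Theorem 4:** Fix $k\ge2$, $1\le h\le k$, and $\gamma>0$ sufficiently small in terms of $k$. Suppose that $n\ge\nu(k,h)$ and $0<n\zeta^2\le1/(64k^2)$. The least sample size at which some test of $H_0$ against $H_1$ has both error probabilities at most $1/3$ throughout the class is
$$\Theta\big((n\zeta^2)^{-\nu(k,h)}\big),$$
with constants depending only on $k$ and $\gamma$.

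By comparison, estimating the distribution of $Q$ to a small constant accuracy requires $\Omega\big((n\zeta^2)^{-(2k-1)}\big)$ observations (see the end of the Appendix). Estimation bounds of this kind are known; see Heinrich and Kahn (2018) and Gordon et al. (2024). Theorem 4 shows that the conditional independence can be decided from polynomially fewer observations than estimation requires.

## 6. Conclusion

Identification is more than the discrete test needs. For almost pure separating indicators, the exact worst-case requirement is $2k-2$ per latent under faithfulness and $\lfloor3k/2\rfloor-1$ under pointwise faithfulness. Checking the fit of Spirtes's test model attains both bounds, and no other procedure improves on them.

These results concern the second step of his algorithm and take purification as given. They do not justify the usual $\chi^2$ calibration in an unidentified model. I do not know the exact exponent in Theorem 4 when there are several conditioning latents.

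## References

Allman, E., Matias, C., and Rhodes, J. (2009). "Identifiability of parameters in latent structure models with many observed variables", *Ann. Statist.*, 37, pp. 3099-3132.

Blischke, W. (1964). "Estimating the parameters of mixtures of binomial distributions", *JASA*, 59, pp. 510-528.

Chen, Z., Cai, R., Xie, F., Qiao, J., Wu, A., Li, Z., Hao, Z., and Zhang, K. (2024). "Learning discrete latent variable structures with tensor rank conditions", arXiv:2406.07020.

Gordon, S., Jahn, E., Mazaheri, B., Rabani, Y., and Schulman, L. (2024). "Identification of mixtures of discrete product distributions in near-optimal sample and time complexity", arXiv:2309.13993.

Gu, Y. (2022). "Blessing of dependence: identifiability and geometry of discrete models with multiple binary latent variables", arXiv:2203.04403.

Heinrich, P., and Kahn, J. (2018). "Strong identifiability and optimal minimax rates for finite mixture estimation", *Ann. Statist.*, 46, pp. 2844-2870.

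Kruskal, J. (1977). "Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics", *Linear Algebra Appl.*, 18, pp. 95-138.

Lee, S., and Gu, Y. (2025). "On theoretical identifiability of discrete latent causal graphical models", arXiv:2505.18410.

Lovitz, B., and Petrov, F. (2023). "A generalization of Kruskal's theorem on tensor decomposition", *Forum Math. Sigma*, 11, e27.

Mazaheri, B., Gordon, S., Rabani, Y., and Schulman, L. (2026). "Causal discovery in mixtures of populations", arXiv:2311.07454.

Meek, C. (1995). "Strong completeness and faithfulness in Bayesian networks", *Proc. Eleventh Conference on Uncertainty in AI*.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. (2018). "Identifying causal effects with proxy variables of an unmeasured confounder", *Biometrika*, 105, pp. 987-993.

Mirandola, D., and Zémor, G. (2015). "Critical pairs for the product Singleton bound", *IEEE Trans. Inform. Theory*, 61, pp. 4928-4937.

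Spirtes, P. (1996). *Discovering Causal Relations Among Latent Variables in Directed Acyclic Graphical Models*, Report CMU-PHIL-69, Carnegie Mellon University.

Spirtes, P., Glymour, C., and Scheines, R. (1993). *Causation, Prediction, and Search*, Springer-Verlag, NY.

Tahmasebi, B., Motahari, S., and Maddah-Ali, M. (2018). "On the identifiability of finite mixtures of finite product measures", arXiv:1807.05444.

Teicher, H. (1961). "Identifiability of mixtures", *Ann. Math. Statist.*, 32, pp. 244-248.

## Appendix

The four lemmas concern a single latent with $k\ge2$ categories. Let $Z$ be the disjoint union of two sets of size $k$, the true categories $T$ and the fitted categories $F$. Let $\theta_1,\dots,\theta_n$ be real functions on $Z$, each injective on $T$. Nothing is assumed about their values on $F$. Put
$$w_z=\bigotimes_{i=1}^n(1,\theta_i(z)),\qquad R=\Big\{x\in\mathbb R^Z:\sum_{z\in Z}x_zw_z=0\Big\}.$$
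Call the members of $R$ **relations**. Lemmas 3 and 4 assume that
$$n\ge\lfloor3k/2\rfloor-1,\quad\text{and for each } l\in T \text{ some relation has } x_l\ne0.\tag{4}$$
The first condition implies that $n\ge k$, that $2n\ge3k-3$, and that $n+2-k>k/2$.

The **rank** of a tensor in $(\mathbb R^2)^{\otimes n}$ will mean its rank as a matrix whose rows are indexed by the first $\lfloor n/2\rfloor$ factors and whose columns are indexed by the others. Sylvester's inequality states that if $X$ and $Y$ have $p$ columns and $D$ is an invertible $p\times p$ matrix, then
$$\operatorname{rank}(XDY^\top)\ge\operatorname{rank}X+\operatorname{rank}Y-p.$$

Lemmas 1 and 2 are standard, and Lemma 2(c) is a case of Kronecker's form for matrix pencils. The use of dimension growth in Lemma 3 is in the spirit of Mirandola and Zémor (2015) and Lovitz and Petrov (2023).

**Lemma 1:** (a) Any set of at most $n+1$ of the vectors $w_l$, $l\in T$, is linearly independent.

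(b) If exactly $p$ of the numbers $x_l$, $l\in T$, are non-zero, then $\sum_{l\in T}x_lw_l$ has rank at least $\min(p,n+2-p)$.

Proof. (a) Single out one point of the set, and call the others $l_1,\dots,l_m$, where $m\le n$. The product $\prod_{i\le m}(\theta_i(z)-\theta_i(l_i))$ is a linear function of $w_z$. It vanishes at the other points and not at the one singled out.

(b) Apply (a) to the row factors and to the column factors. Sylvester's inequality gives rank at least
$$\min(p,\lfloor n/2\rfloor+1)+\min(p,\lceil n/2\rceil+1)-p.$$
This equals $p$ if $p\le\lfloor n/2\rfloor+1$, and $n+2-p$ otherwise. Q.E.D.

Members of $\mathbb R^Z$ are multiplied pointwise. The product of two subspaces is the span of the products of their members. Given a function $\theta$ on $Z$ and a subspace $U$, let
$$\delta(U)=\dim(U+\theta U)-\dim U.$$
A **level** is a non-empty set of the form $\{z:\theta(z)=y\}$, and it will be identified with the number $y$. Let $\mathcal P_d$ be the span of $1,\theta,\dots,\theta^d$.

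Call $U$ **invariant** if $\delta(U)=0$. The indicator function of a level is a polynomial in $\theta$. So an invariant subspace contains the restriction of each of its members to each level, extended by zero.

**Lemma 2:** (a) $\delta(U^\perp)=\delta(U)$.

(b) $\delta(U\mathcal P_d)$ is non-increasing in $d$. Hence $\dim(U\mathcal P_d)\ge\dim U+d\,\delta(U\mathcal P_d)$.

(c) If $\delta(U)=1$, then $U=I\oplus g\mathcal P_d$ for some invariant $I$, some $g$ and some $d\ge0$, with $g,\theta g,\dots,\theta^dg$ linearly independent modulo $I$.

Proof. The space $U'=\{x\in U:\theta x\in U\}$ has codimension $\delta(U)$ in $U$. It is also the orthogonal complement of $U^\perp+\theta U^\perp$. This proves (a).

Multiplication by $\theta$ maps $(U\mathcal P_1)/U$ onto $(U\mathcal P_2)/(U\mathcal P_1)$. So $\delta(U\mathcal P_1)\le\delta(U)$, and (b) follows by iteration.

For (c), use induction on $\dim U$. Since $U'+\theta U'\subseteq U$, we have $\delta(U')\le1$. If $\delta(U')=0$, take $I=U'$ and $d=0$. Otherwise $U=U'+\theta U'$, and by induction $U'=I\oplus g\mathcal P_{d-1}$ for some $d\ge1$. Then $U=I+g\mathcal P_d$, and independence follows by counting dimensions. Q.E.D.

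Let $V_i$ be the span of $1$ and $\theta_i$. Put $H_t=V_1\cdots V_t$, with $H_0$ the constants, and put $H=H_n$. Then $H=R^\perp$. Write $\delta_i$ for $\delta$ when $\theta=\theta_i$.

If a product of some of the $V_j$ is invariant under $\theta_i$, then so is $H$. With Lemma 2(a), this gives the following **growth property**: if $\delta_i(R)\ge1$ for every $i$, then when the $V_i$ are multiplied together one at a time, in any order, each step increases the dimension by at least one.

**Lemma 3:** Under (4), $\delta_i(R)\le1$ for some $i$.

Proof. Suppose that $\delta_i(H)=\delta_i(R)\ge2$ for every $i$. Then $\dim H\le2k-2$. The growth property gives $n+1\le2k-2$, and since $n\ge k$ it follows that $k\ge3$.

If every step from $H_{t-1}$ to $H_t$ added at least two dimensions, then $\dim H\ge2n+1>2k$. So there is a last step $t$ that adds exactly one. Take $\theta=\theta_t$. None of the $H_j$ is invariant, and $\delta(H_{t-1})=1$, so $\delta(H_t)=1$ by Lemma 2(b). Let $m$ be the largest index with $\delta(H_m)=1$. Then $t\le m<n$ and $\delta(H_{m+1})\ge2$.

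Consider any representation $H_m=I+g\mathcal P_d$ with $I$ invariant. The space $I'=IV_{m+1}$ is invariant and contains $I$. Putting $U=I'+gV_{m+1}$, we have $H_{m+1}=U\mathcal P_d$. By the invariance of $I'$ and Lemma 2(b),
$$\dim U-\dim I'\ge\delta(U)\ge\delta(H_{m+1})\ge2,$$
and so
$$\dim H_{m+1}\ge\dim U+2d\ge\dim I+2(d+1).$$
Each of the remaining $n-m-1$ steps adds at least two dimensions. Therefore
$$2k-2\ \ge\ \dim H\ \ge\ \dim I+2(n+d-m).\tag{5}$$

We apply (5) twice. First take the representation given by Lemma 2(c), and write $\dim H_m=m+1+e$, where $e\ge0$. Then $d=m+e-\dim I$, and (5) becomes
$$2e\le2k-2-2n+\dim I.$$
There are $k$ levels containing a point of $T$. On each of them $I$ restricts to a proper subspace, because by (4) the space $H\supseteq I$ does not contain the indicator function of that point. So $\dim I\le k$. Hence $2e\le3k-2-2n\le1$, and $e=0$.

Thus $\dim H_m=m+1$. For $i\le m$ with $i\ne t$, apply the growth property to an order of $V_1,\dots,V_m$ that begins with $V_t,V_i$. It shows that $\dim(V_tV_i)=3$. So there are constants, not all zero, with
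$$\alpha+\beta\theta=\theta_i(\alpha'+\beta'\theta)\quad\text{on } Z.$$
If $\alpha\beta'=\alpha'\beta$, this equation factors into a non-zero affine function of $\theta$ times a non-zero affine function of $\theta_i$. Each factor vanishes at no more than one point of $T$, which is impossible since $k\ge3$.

Hence $\alpha\beta'\ne\alpha'\beta$. It follows that $\alpha'+\beta'\theta$ is nowhere zero on $Z$, and that $V_i=(\alpha'+\beta'\theta)^{-1}V_t$. Multiplying these identities gives $H_m=g\mathcal P_m$ for some function $g$.

Now apply (5) with $I=0$ and $d=m$. It gives $n\le k-1$, a contradiction. Q.E.D.

Let $F^*$ be the set of $j\in F$ such that $w_j$ is not in the span of the other $w_{j'}$, $j'\in F$. Every relation supported on $F$ vanishes on $F^*$. Regard each coordinate $x_z$ as a linear form on $R$, and let $\mathcal S$ be the span of the quadratic forms $x_j^2$, $j\in F^*$.

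**Lemma 4:** Under (4), $x_l^2\in\mathcal S$ for at least $\min(k,n+2-k)$ points $l\in T$.

Proof. Suppose first that $R$ is invariant under some $\theta_i$. By (4), the level of each $l\in T$ then supports a relation with $x_l\ne0$, so it contains a point of $F$. There are $k$ such levels, so each contains exactly one point $j\in F$. The vectors $w_j$ and $w_l$ are proportional, and hence equal. By Lemma 1(a), $F^*=F$ and $x_j=-x_l$ on $R$. The conclusion then holds for every $l$.

Otherwise, the growth property gives $\dim R\le2k-n-1$, and Lemma 3 gives a $\theta=\theta_i$ with $\delta(R)=1$. By Lemma 2(c), write
$$R=I\oplus g\mathcal P_d.$$
For $x\in R$, let $f_x$ be the unique polynomial of degree at most $d$ such that $x-gf_x(\theta)\in I$. For each level $y$, put $\varphi_y(x)=f_x(y)$. This is a non-zero linear form on $R$ that vanishes on $I$.

Call a level $y$ **loose** if it contains a point $l\in T$ at which some member of $I$ is non-zero. Restricting and rescaling that member gives $e^y\in I$, supported on $y$, with $e^y_l=1$. If there are $s$ loose levels, then $\dim I\ge s$, and so
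$$d+s\le\dim R-1\le2k-n-2.\tag{6}$$

We need two facts about the coordinates on a level $y$.

(i) If $y$ is not loose and contains $l\in T$, then $x_l=g_l\varphi_y$ on $R$. Moreover $g_l\ne0$, by (4).

(ii) Let $j\in F^*$ lie in $y$. If $y$ is not loose, then $x_j$ is a multiple of $\varphi_y$. If $y$ is loose and contains $l\in T$, then $x_j$ is a linear combination of $\varphi_y$ and $x_l$.

To prove (ii), suppose that $\varphi_y(x)=0$. The restriction of $x$ to $y$ is then the restriction of $x-gf_x(\theta)\in I$, so it is a relation. If $x$ also vanishes on $y\cap T$, this relation is supported on $F$, and hence $x_j=0$. When $y$ is not loose, the second condition is automatic by (i).

Call a level $y$ **known** if $\varphi_y^2\in\mathcal S$. Suppose that at least $2d+1$ levels are known. The polynomial $f_x^2$ has degree at most $2d$, so Lagrange interpolation shows that every level is known. By (i), $x_l^2\in\mathcal S$ for each of the $k-s$ points of $T$ outside the loose levels. By (6), $k-s\ge n+2-k$, as required.

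It remains to exclude the case in which at most $2d$ levels are known. In that case choose non-zero polynomials $f',f''$ of degree at most $d$ such that every known level is a root of one of them. Begin with the relations $x'=gf'(\theta)$ and $x''=gf''(\theta)$. We adjust them so that $x'_jx''_j=0$ for every $j\in F^*$. There are three kinds of level.

- On a known level, one of the two relations already vanishes.
- On a level that is neither known nor loose, (ii) shows that each $x_j$ with $j\in F^*$ is identically zero on $R$.
- Let $y$ be loose and not known. The squares of three pairwise non-proportional linear forms in two variables span all the quadratic forms in those variables. So by (ii), the non-zero forms $x_j$ with $j\in F^*\cap y$ fall into at most two proportionality classes. None is proportional to $\varphi_y$, so each is non-zero at $e^y$. Add a multiple of $e^y$ to $x'$ to make the first class vanish, and a multiple of $e^y$ to $x''$ to make the second class vanish. No other level is affected.

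One of the two adjusted relations, call it $x$, is therefore non-zero at no more than $|F^*|/2$ points of $F^*$.

By (i), $x$ can vanish at a point of $T$ only on a loose level or at a root of $f_x$. By (6), the number $p$ of its non-zero coordinates on $T$ satisfies $n+2-k\le p\le k$. Lemma 1(b) gives
$$\operatorname{rank}\sum_{l\in T}x_lw_l\ \ge\ n+2-k\ >\ k/2.$$

Now let $D=F\setminus F^*$. Each point of $D$ occurs in some relation supported on $D$, so a generic combination of these relations has support exactly $D$. Write $w_j=a_jb_j^\top$. Sylvester's inequality, applied to that combination, gives
$$\dim\operatorname{span}\{a_j:j\in D\}+\dim\operatorname{span}\{b_j:j\in D\}\le|D|.$$
Hence every linear combination of the $w_j$, $j\in D$, has rank at most $|D|/2$. Consequently
$$\operatorname{rank}\sum_{j\in F}x_jw_j\le|F^*|/2+|D|/2=k/2.$$
Since $x$ is a relation, the sums over $T$ and over $F$ have the same rank. This is a contradiction. Q.E.D.

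**Proof of Theorem 1.** For each separating indicator, choose a real function of it whose true conditional means are pairwise distinct. This is possible because only finitely many hyperplanes of functions have to be avoided.

Fix a parameterization $\tilde P$ of the test model that fits, and fix $L\in\mathbf Q$. Let $Y_{L,i}$ be the functions chosen for its indicators. Let $\theta_i(z)$ be the conditional mean of $Y_{L,i}$ in the true or fitted category $z$. Computing the expectation of $\bigotimes_i(1,Y_{L,i})$ in both models gives
$$\sum_{l\in T}P(L=l)\,w_l=\sum_{j\in F}\tilde P(L=j)\,w_j.$$
The true categories have positive probability, so (4) holds. Let $S_L$ be the set of points supplied by Lemma 4.

For each $l\in S_L$ we construct a bilinear form $\Phi_l$ on $(\mathbb R^2)^{\otimes n_L}$ such that
$$\begin{aligned}\Phi_l(w_j,w_{j'})&=0&&\text{for distinct } j,j'\in F,\\ \Phi_l(w_{l'},w_{l''})&=\mathbf 1\{l'=l''=l\}&&\text{for } l',l''\in T.\end{aligned}\tag{7}$$
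Let $E_T$ and $E_F$ be the spans of the true and the fitted vectors. By Lemma 1(a), the coefficient of $w_l$ is a well-defined linear form $\lambda_l$ on $E_T$. For $j\in F^*$, the coefficient of $w_j$ is a well-defined linear form $\lambda_j$ on $E_F$.

Write $x_l^2=\sum_{j\in F^*}c_jx_j^2$ on $R$. Every vector in $E_T\cap E_F$ has the form $\sum_{z\in T}x_zw_z=-\sum_{z\in F}x_zw_z$ for some relation $x$. So $\lambda_l^2=\sum_jc_j\lambda_j^2$ on $E_T\cap E_F$. By polarization, the bilinear forms $\lambda_l\otimes\lambda_l$ on $E_T$ and $\sum_jc_j\lambda_j\otimes\lambda_j$ on $E_F$ agree on the intersection. They therefore have a common extension $\Phi_l$: extend a basis of the intersection to bases of $E_T$ and $E_F$, whose union is linearly independent, and define the form on pairs of basis vectors. This extension satisfies (7).

Now take a context $z^*\in\prod_LS_L$, and let $\Phi$ be the tensor product over $L\in\mathbf Q$ of the forms $\Phi_{z^*_L}$. Let $a$ range over the joint values of the indicators of $A$, and $b$ over those of $B$. Put
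$$\tau_{ab}=E\Big[\mathbf 1\{a,b\}\bigotimes_{L\in\mathbf Q}\bigotimes_i(1,Y_{L,i})\Big].$$
Writing $w_z=\bigotimes_Lw_{z_L}$ for a context $z$, almost purity and the fit give
$$\tau_{ab}=\sum_{z\text{ true}}P(a,b,z)\,w_z=\sum_{z\text{ fitted}}\tilde P(a,b,z)\,w_z.$$

Evaluate $\Phi(\tau_{ab},\tau_{a'b'})-\Phi(\tau_{ab'},\tau_{a'b})$ from each expansion, using (7). The fitted expansion gives
$$\sum_z\Phi(w_z,w_z)\big[\tilde P(a,b,z)\tilde P(a',b',z)-\tilde P(a,b',z)\tilde P(a',b,z)\big].$$
This is zero, because $A$ and $B$ are independent given $\mathbf Q$ under $\tilde P$. The true expansion gives
$$P(a,b,z^*)P(a',b',z^*)-P(a,b',z^*)P(a',b,z^*).$$
So the matrix with entries $P(a,b,z^*)$ has rank at most one.

That matrix equals $W_A\,P(A,B,\mathbf Q=z^*)\,W_B^\top$, where the columns of $W_A$ and $W_B$ are the conditional distributions of the indicators of $A$ and $B$. Both have full column rank by Lemma 1(a). Hence $A$ and $B$ are independent in context $z^*$. Q.E.D.

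**Proof of Theorem 2.** If $A$ and $B$ are d-separated given $\mathbf Q$, they are conditionally independent, so the test model fits.

Conversely, suppose that it fits. Theorem 1 applies in both cases. In case (a), each $S_L$ contains every category, so $A$ and $B$ are independent in all contexts, and faithfulness gives d-separation. In case (b), each $S_L$ is non-empty, so they are independent in some context, and pointwise faithfulness gives d-separation. Q.E.D.

**Proof of Theorem 3.** Let each indicator of $Q$ be positive with probability $t/(2k+1)$ in the category labelled $t$. These indicators are separating, and the probability of each response pattern is a polynomial in $t$ of degree at most $n$. So two distributions that agree to order $n$ give the same joint distribution to these indicators and the other latents. Using the same indicators for the other latents in both models then gives the same observed distribution.

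(a) If $h\le\lceil k/2\rceil$, use Example 1. Every table of $P_1$ has rank one. The last $h$ tables of $P_2$ have rank two, because $v$ and $(1,1)^\top$ are linearly independent.

If $h>\lceil k/2\rceil$, use the margin on $(A,C,Q)$ of Example 2, with $\varepsilon$ small enough to make (2) positive, and rename $C$ as $B$. By (3), there is independence in every context under $P_1$ and dependence in every context under $P_2$.

In both cases the distributions agree to order $\nu(k,h)-1$. So $P_2$ is the required model, and $P_1$ is a parameterization that fits.

(b) Use Example 1 with $h=1$. The common margin of $(A,B)$ is a positive combination of $U$ and $W$, so it has rank two. In both models the distribution of $A$ given $Q=t$ is uniform for $t\le2k-2$ and non-uniform for $t=2k-1$, whether or not a value of $B$ is also given. The same holds with $A$ and $B$ exchanged. Together with the ranks found in (a), this shows that $P_1$ is faithful to $A\leftarrow Q\to B$ and that $P_2$ is faithful to a complete DAG.

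(c) Use Example 2. Both DAGs have five edges. The edge between $A$ and $B$ belongs to an unshielded collider in each, so the two patterns orient it in opposite directions. The only d-separation between two latents is that of $A$ and $C$ given $Q$ in the first DAG, and that of $B$ and $C$ given $Q$ in the second. It remains to choose the constants so that every other dependence holds in every context.

Expand $p_i(X)(X+\kappa)^{-\rho}$ in descending powers of $X$. Its polynomial part is $-q_i$. The coefficient of $X^j$ in $q_i$ is therefore a polynomial in $\kappa$ of degree exactly $\lfloor k/2\rfloor-j$. For large $\kappa$, the term $j=1$ dominates the derivative of $q_i$ on $[1,2k]$. Fix such a $\kappa$. Then $u,q_1,q_2$ are strictly monotone on that interval, and $u>0$ there.

Let a bar denote evaluation at $t$ when $Q=t$ is in the conditioning set, and expectation over $Q$ when it is not. By (1), the expectations of $u,q_i,r_i$ are the same in both models. Put
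$$\Delta_i=\bar r_i-\bar u\,\bar q_i.$$
When $Q=t$ is given, $\Delta_i=p_i(t)$. This vanishes exactly where the d-separation requires it to. When $Q$ is not given, compute $\Delta_i$ under $P_i$, where $r_i(Q)=u(Q)q_i(Q)$. This gives $\Delta_i=\operatorname{Cov}_{P_i}(u(Q),q_i(Q))$, which is non-zero by strict monotonicity.

In either model, (2) gives
$$\begin{aligned}\operatorname{Cov}(A,C)&=\varepsilon^2\Delta_1,&\operatorname{Cov}(A,C\mid B=b)&=\varepsilon^2(\Delta_1-\eta b\bar u)+O(\varepsilon^3),\\ \operatorname{Cov}(B,C)&=\varepsilon^2\Delta_2,&\operatorname{Cov}(B,C\mid A=a)&=\varepsilon^2(\Delta_2-\eta a\bar u)+O(\varepsilon^3).\end{aligned}$$
Each formula holds with or without further conditioning on $Q=t$. Since $\bar u>0$, we can fix $\eta>0$ so that all the finitely many numbers $\Delta_i\pm\eta\bar u$ are non-zero.

Given any values of any subset of $\{C,Q\}$, the covariance of $A$ and $B$ is $\varepsilon\eta+O(\varepsilon^2)$.

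Finally, given $Q=t$ and any values of any subset of $\{B,C\}$, the mean of $A$ is $\varepsilon(q_1(t)+\text{const})+O(\varepsilon^2)$, where the constant does not depend on $t$. The leading term varies with $t$. The same holds for $B$ with $q_2$, and for $C$ with $u$.

These cases cover all pairs of latents and all contexts. So for sufficiently small $\varepsilon>0$, both distributions are positive and pointwise faithful. Q.E.D.

**Proof of Theorem 4.** Write $\nu=\nu(k,h)$ and $\sigma=n\zeta^2$. All implicit constants depend only on $k$ and $\gamma$.

*Lower bound.* Take the distributions $P_1,P_2$ from the proof of Theorem 3(a). For small $\gamma$, all their categories have probability at least $\gamma$, and they satisfy $H_0$ and $H_1$ respectively. They agree to order $\nu-1\ge1$, so the label $t$ has the same mean $\bar t$ in both.

Code the indicators as $\pm1$, and give each the conditional mean $\xi_t=2\zeta(t-\bar t)$. Then $|\xi_t|\le4k\zeta\le1/2$. Successive labels differ by 1 or 2 in each model, so both models belong to the class.

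Relative to counting measure on $(a,b)$ and the uniform distribution on $x\in\{\pm1\}^n$, the observed densities are
$$f_i(a,b,x)=\sum_tP_i(a,b,t)\prod_{j=1}^n(1+\xi_tx_j).$$
Let $c_0>0$ be the least of the probabilities $P_1(a,b\mid t)$. By Jensen's inequality, and since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$f_1(a,b,x)\ge c_0\exp\Big(\sum_tP_1(t)\sum_j(\xi_tx_j-\xi_t^2)\Big)\ge c_0e^{-16k^2\sigma}\ge c_0e^{-1/4}.$$

In $f_2-f_1$, the coefficient of a monomial of degree $d$ in $x$ is $\sum_t\xi_t^d\,(P_2-P_1)(a,b,t)$. It is zero for $d<\nu$, and its absolute value is always at most $2(4k\zeta)^d$. The monomials are orthonormal, so the $\chi^2$ divergence of $f_2$ from $f_1$ is
$$O\Big(\sum_{d\ge\nu}\binom nd(4k\zeta)^{2d}\Big)=O(\sigma^\nu).$$
The Kullback-Leibler divergence between samples of size $N$ is therefore $O(N\sigma^\nu)$. By Pinsker's inequality, a test with both errors at most $1/3$ needs $N=\Omega(\sigma^{-\nu})$.

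*Upper bound.* Form $\nu$ disjoint groups of $m=\lfloor n/\nu\rfloor$ indicators. Let $Y_i$ be the number of positive responses in group $i$, divided by $m\zeta$. Its conditional mean $\theta_i(z)$ rises by between 1 and 2 from each category to the next. Its conditional variance is at most $1/(4m\zeta^2)\le\nu/(2\sigma)$.

Use $O(1/\sigma)$ observations to estimate the mean of each $Y_i$, and subtract these estimates from the $Y_i$. By Chebyshev's inequality, with probability at least $0.9$ the centred variables satisfy $|\theta_i(z)|\le2k$ for all $i$ and $z$. Condition on a first sample for which this holds.

For $S\subseteq\{1,\dots,\nu\}$, consider the moments
$$\mu(a,b,S)=E\Big[\mathbf 1\{A=a,B=b\}\prod_{i\in S}Y_i\Big]=\sum_zP(a,b,z)\prod_{i\in S}\theta_i(z).$$
Let $K_0$ and $K_1$ be the sets of all vectors given by the right side under $H_0$ and $H_1$. Here the category probabilities are at least $\gamma$, and the $\theta_i$ range over the functions bounded by $2k$ whose successive differences lie in $[1,2]$. These sets are compact and depend only on $k$, $h$ and $\gamma$.

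They are also disjoint. Suppose that they had a common point, and regard the numbers $(\theta_i(z)+2k)/(4k)$ as the response probabilities of $\nu$ separating binary indicators. The moments determine the joint distribution of $A$, $B$ and these indicators. So the test model would fit a distribution satisfying $H_1$. By Theorem 1, that distribution has independence in at least $\min(k,\nu+2-k)\ge k+1-h$ contexts, which contradicts $H_1$.

Hence $K_0$ and $K_1$ are a positive distance apart. By conditional independence, each variable averaged in $\mu(a,b,S)$ has second moment at most $(4k^2+\nu/(2\sigma))^\nu=O(\sigma^{-\nu})$. So with probability at least $0.9$, a further $O(\sigma^{-\nu})$ observations estimate $\mu$ to within a third of that distance. Choosing the nearer of $K_0$ and $K_1$ then has error probability at most $0.2$. Q.E.D.

The estimation bound mentioned in section 5 follows from the same $\chi^2$ calculation. Make $(A,B)$ independent of $Q$, with a fixed positive table, and give $Q$ the probabilities $\pi_t$ on the odd labels or on the even labels. By (1) these distributions agree to order $2k-2$, so the divergence is $O(\sigma^{2k-1})$. Yet the lowest category has probability $1/4^{k-1}$ in one and $(2k-1)/4^{k-1}$ in the other.
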